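# THE BEST CONSTANT FOR JACKKNIFED SYMMETRIC KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sommers [1972] showed that a generalized jackknife of kernel estimators estimates a smooth density at a point with mean-square error of order $n^{-4t/(4t+1)}$. We determine the smallest constant that the method can place in front of its rate.

The error is maximized over densities with a bounded value at the point and an $L^q$ bound, $1<q\le\infty$, on the $m$th derivative nearby. The kernels are bounded and symmetric with sufficiently light tails. Any finite number of fixed weights and bandwidth ratios is allowed.

The best constant depends on the kernels only through the common complex zeros, in a vertical strip, of their moment functions $\int|x|^zK(x)\,dx$. If there are none, it equals the constant of the best unrestricted kernel. For $q=2$ the loss is an explicit product over the zeros. If the weights and bandwidths may vary freely with the sample size, the loss can be avoided for every continuous symmetric kernel tending to zero at infinity, with no moment condition.

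## CHAPTER I

## INTRODUCTION

For independent observations $X_1,\dots,X_n$ with density $f$, the estimator of Parzen [1962] is
$$f_n(y,K,h)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-y}{h}\Big).$$
Sommers [1972] applied the generalized jackknife to it, forming
$$\sum_{i=1}^p w_i\,f_n(y,K_i,c_ih)\tag{1.1}$$
with fixed ratios $c_i$ and with weights that cancel the leading terms of the bias. His Theorems IB and VII lead to a mean-square error of order $n^{-4t/(4t+1)}$ when $f$ has $2t+1$ continuous derivatives near $y$. See also Schucany and Sommers [1977].

The exponent has long been settled. Farrell [1972], Wahba [1975] and Stone [1980] found the minimax rates under bounds on a derivative. As for the constant, it has no positive minimum at a single fixed density, since the leading bias coefficient can be made arbitrarily small at bounded variance (Mynbaev, Nadarajah, Withers and Aipenova [2014]). One therefore maximizes the error over a class. Sacks and Ylvisaker [1981], Donoho and Liu [1991] and Zhao [1997] studied the best kernel in this sense when its shape is unrestricted.

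Work on the jackknife itself has dealt with particular combinations. Wand and Schucany [1990] studied the kernels that arise from normal kernels with coalescing bandwidths. Jones and Foster [1993] compared many jackknife constructions. Politis and Romano [1995] combined two Fejér kernels, and Mynbaev and Martins-Filho [2010] used integer ratios. To our knowledge, the best constant obtainable from (1.1) with prescribed kernels has not been determined.

We determine it under the assumptions of Chapter II. These require bounded symmetric kernels with a tail condition, $\|f^{(m)}\|_{L^q[a,b]}\le L$, and $f(y)\le v<1/(b-a)$. The answer is governed by Sommers's moments $I(K,z)=\int|x|^zK(x)\,dx$, taken at complex $z$. For $q=2$ and fixed weights and ratios, the infimum of the constants multiplying $n^{-1+1/(2m)}$ is
$$\frac{v^{1-1/(2m)}L^{1/m}}{2m\sin(\pi/2m)}\ \prod_\rho\left|\frac{\sin\big(\pi(\rho+1)/2m\big)}{\sin(\pi\rho/2m)}\right|^2. \tag{1.2}$$
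Here $\rho$ runs, with multiplicity, through the common zeros of the $I(K_i,\cdot)$ in $-\frac12<\operatorname{Re}z<m-\frac12$. Theorem IIIA gives the constant in variational form for every $q>1$, including Sommers's case $q=\infty$.

For the usual kernels there are no zeros, and the jackknife comes arbitrarily close to the best unrestricted kernel. For $q=\infty$ and large even $m$, this improves on Sommers's normal jackknife of order $m$, whatever its ratios, by a factor of at least $\sqrt e-o(1)$ (Theorem V). Theorems IVA and IVB treat weights and ratios that depend on $n$. We do not improve the minimax exponent or the constant of the best unrestricted kernel. The new result is the exact position of the jackknife relative to that constant.

The tools are classical. Closure theorems for dilations go back to Wiener [1932], Nyman [1950] and Beurling [1955], and our proof of Theorem II uses the transform of Carleman [1944]. Burnol [2001] obtained a product over zeros, analogous to (1.2), in Nyman's approximation problem.

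## CHAPTER II

## THE JACKKNIFE AND ITS MOMENTS

### 1. Densities and Kernels

Fix an integer $m\ge1$ and $1<q\le\infty$. Put
$$\frac1{q'}=1-\frac1q,\qquad \beta=m-\frac1q,\qquad r=\frac{2\beta}{2\beta+1}.$$
Fix also $a<y<b$, $L>0$ and $0<v<1/(b-a)$. Let $\mathcal F$ be the set of densities for which $f^{(m-1)}$ is absolutely continuous on $[a,b]$ and
$$\|f^{(m)}\|_{L^q[a,b]}\le L,\qquad f(y)\le v.$$
Nothing is required outside $[a,b]$. The restriction on $v$ is used only for lower bounds. Sommers's rate corresponds to $m=2t$ and $q=\infty$. Our criterion is
$$R_n(G,h)=\sup_{f\in\mathcal F}E\,[f_n(y,G,h)-f(y)]^2 .$$

Let $\mathcal G$ be the linear space of real even Borel functions satisfying
$$|G(x)|\le C(1+|x|)^{-1-\gamma}\quad\text{for some }C\text{ and some }\gamma>\beta. \tag{2.1}$$
Write $G_c(x)=c^{-1}G(x/c)$ and $I(G,z)=\int|x|^zG(x)\,dx$. The function $I(G,\cdot)$ is analytic in $-1<\operatorname{Re}z<\gamma$ and bounded on closed substrips, and $I(G_c,z)=c^zI(G,z)$. We say that $G$ has *order $m$* if
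$$I(G,0)=1,\qquad I(G,2j)=0\quad(0<2j<m). \tag{2.2}$$
Higher moments may or may not vanish.

The Peano kernel of $G\in\mathcal G$ is
$$\kappa_G(u)=\int_u^\infty\frac{(x-u)^{m-1}}{(m-1)!}G(x)\,dx,\qquad \kappa_G(-u)=(-1)^m\kappa_G(u)\qquad(u>0).$$
It lies in $L^{q'}$ by (2.1). If $G$ has order $m$ and $g^{(m)}\in L^q(\mathbb R)$, Taylor's formula gives
$$\int Gg-g(0)=\int\kappa_G\,g^{(m)}. \tag{2.3}$$
In terms of Fourier transforms, $\hat G(t)-1=(-it)^m\hat\kappa_G(t)$. Under dilation,
$$\|G_c\|_2=c^{-1/2}\|G\|_2,\qquad \|\kappa_{G_c}\|_{q'}=c^\beta\|\kappa_G\|_{q'} . \tag{2.4}$$
Hence the quantity
$$J(G)=\|G\|_2^{2r}\,\|\kappa_G\|_{q'}^{2(1-r)}$$
is unchanged by dilation.

### 2. The Jackknife with Additional Bandwidths

Let $\mathcal K\subset\mathcal G$ be any nonempty family of probability densities. A *jackknife kernel* is a finite sum $G=\sum_{i=1}^pw_i(K_i)_{c_i}$ of order $m$, with $K_i\in\mathcal K$ and $c_i>0$. Then $f_n(y,G,h)$ is the estimator (1.1). Sommers's determinant formula is the case $p=\lceil m/2\rceil$, in which (2.2) determines the weights. We allow any $p$.

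We shall use the following *moment correction*. Fix $K\in\mathcal K$ and $\lceil m/2\rceil$ distinct ratios. Since $I(K,2j)>0$ and the Vandermonde matrix is invertible, a combination of these dilates can be given any prescribed values of $I(\cdot,2j)$, $0\le2j<m$. Its weights are linear in those values.

### 3. Complex Moments

Give $\mathcal G$ the norm $\|G\|=\|G\|_2+\|\kappa_G\|_{q'}$. Let $\mathcal X$ be its completion, that is, the closure of the pairs $(G,\kappa_G)$ in $L^2\times L^{q'}$. Put
$$S=\{z:-\tfrac12<\operatorname{Re}z<\beta\}.$$
Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Taylor's formula, applied to $(1-\chi)x^z$, gives for $G\in\mathcal G$
$$\tfrac12I(G,z)=\int_0^\infty\chi x^zG\,dx+\int_0^\infty[(1-\chi)x^z]^{(m)}\kappa_G\,dx .$$
By Hölder's inequality,
$$|I(G,z)|\le C(z)\|G\|\qquad(z\in S), \tag{2.5}$$
with $C(z)$ locally bounded. If $q=\infty$, (2.5) also holds on the line $\operatorname{Re}z=\beta$. Thus $I(G,z)$, dilation, $J$ and condition (2.2) all extend to $\mathcal X$.

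Let $Z$ consist of the common zeros in $S$ of the functions $I(K,\cdot)$, $K\in\mathcal K$, each counted with its least multiplicity. If $q=\infty$, include also the common zeros on $\operatorname{Re}z=\beta$, each counted once. The set $Z$ is closed under conjugation and contains no real point. Define
$$J_Z=\inf\{J(G):G\in\mathcal X\text{ has order }m\text{ and }I(G,\cdot)\text{ vanishes on }Z\},$$
where vanishing is understood with multiplicity.

Let $J^*$ be the same infimum without the condition on $Z$. By the moment correction, $J^*$ is also the infimum of $J$ over all kernels of order $m$ in $\mathcal G$. Applying (2.5) at $z=0$ to the dilates of $G$ shows that $J^*>0$.

## CHAPTER III

## THEORETICAL RESULTS

### 1. Mean-Square Error of a Fixed Kernel

We begin with a standard calculation, in the uniform form that we need.

**Theorem I:** Let $G\in\mathcal G$ have order $m$, and let $h=\tau n^{-1/(2\beta+1)}$ with $\tau>0$. Then
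$$\lim_{n\to\infty}n^rR_n(G,h)=\frac v\tau\|G\|_2^2+L^2\tau^{2\beta}\|\kappa_G\|_{q'}^2 .$$
The minimum over $\tau$ is $C_0J(G)$, where $C_0=(v/r)^r\,(L^2/(1-r))^{1-r}$.

**Proof:** For $f\in\mathcal F$, the remainder after the Taylor polynomial of degree $m-1$ at $y$ is at most $C|x-y|^\beta$ on $[a,b]$. Since $\int f=1$, the Taylor coefficients are bounded uniformly over $\mathcal F$. So $\mathcal F$ is uniformly bounded on $[a,b]$ and equicontinuous at $y$.

Extend $f|_{[a,b]}$ to a function $\tilde f$ on the line with $\tilde f^{(m)}=0$ outside $[a,b]$. Then $|\tilde f(x)|\le C(1+|x|)^{m-1}$. Because $|G_h(u)|\le Ch^\gamma|u|^{-1-\gamma}$, replacing $f$ by $\tilde f$ changes $\int G_h(x-y)f(x)\,dx$ by $O(h^\gamma)$. By (2.3), uniformly over $\mathcal F$,
$$Ef_n(y,G,h)-f(y)=h^m\int\kappa_G(u)\tilde f^{(m)}(y+hu)\,du+O(h^\gamma).$$
Equicontinuity and the same tail bound give
$$nh\operatorname{Var}f_n(y,G,h)=f(y)\|G\|_2^2+o(1),$$
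again uniformly. Hölder's inequality now yields the upper bound.

For the lower bound, note that
$$\sup\Big\{\int\kappa_Gg^{(m)}:g\in C_c^\infty,\ \|g^{(m)}\|_q\le1\Big\}=\|\kappa_G\|_{q'}. \tag{3.1}$$
Indeed, extend this functional of $g^{(m)}$, with the same norm, to $L^q$, or to $C_0(\mathbb R)$ if $q=\infty$. The extension is represented by an element of $L^{q'}$ or by a finite measure. Its difference from $\kappa_G$ has zero $m$th derivative, so it is a polynomial, and hence zero.

For $g$ as in (3.1), set $f(x)=v+Lh^\beta[g((x-y)/h)-g(0)]$ on $[a,b]$ and place the remaining mass elsewhere. For small $h$ this is a member of $\mathcal F$ with $f(y)=v$. Its bias is $Lh^\beta\int\kappa_Gg^{(m)}+O(h^\gamma)$, which gives the lower bound. The minimization over $\tau$ is elementary. ∎

### 2. The Kernels Which the Jackknife Can Approach

**Theorem II:** The closed linear span in $\mathcal X$ of $\{K_c:K\in\mathcal K,\ c>0\}$ consists exactly of those $G$ for which $I(G,\cdot)$ vanishes on $Z$.

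**Proof:** The condition is necessary by (2.5) and Cauchy's formula. For sufficiency, let $\Lambda$ be a continuous linear functional on $\mathcal X$ which annihilates every $K_c$. By the Hahn–Banach theorem, it is enough to show that $\Lambda(G)=0$ whenever $I(G,\cdot)$ vanishes on $Z$.

*a) Representation of $\Lambda$.* There are $u_1\in L^2(0,\infty)$ and $u_2\in L^q(0,\infty)$ with
$$\Lambda(G)=2\int_0^\infty(Gu_1+\kappa_Gu_2)\,dx .$$
Let $W(x)=\int_0^x(x-s)^{m-1}u_2(s)\,ds/(m-1)!$. Hölder's inequality gives $|W(x)|\le C\|u_2\|_qx^\beta$. If $q<\infty$, then $W(x)=o(x^\beta)$ as $x\to\infty$, as one sees by approximating $u_2$ by functions of bounded support.

Put $\varphi(t)=u_1(e^t)+W(e^t)$. For $H\in\mathcal G$ write
$$H^\circ(s)=2e^sH(e^s),\qquad (H\star\eta)(t)=\int H^\circ(s)\,\eta(t+s)\,ds .$$
Then $I(H,z)=\int H^\circ(s)e^{zs}ds$.

For $G\in\mathcal X$ put $\psi_G(t)=\Lambda(G_{e^t})$. This function is continuous, and (2.4) gives
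$$|\psi_G(t)|\le C\|G\|\,(e^{-t/2}+e^{\beta t}). \tag{3.2}$$
For $G\in\mathcal G$, Fubini's theorem gives $\psi_G=G\star\varphi$, and the corresponding integral of absolute values is $O(e^{-t/2}+e^{\beta t})$. In particular $K\star\varphi=0$ for $K\in\mathcal K$.

*b) An identity for the Carleman transform.* Let $\eta$ be $\varphi$ or one of the $\psi_G$. Define
$$T\eta(z)=\begin{cases}\ \ \int_0^\infty\eta(t)e^{-zt}dt,&\operatorname{Re}z>\beta,\\[2pt] -\int_{-\infty}^0\eta(t)e^{-zt}dt,&\operatorname{Re}z<-\frac12 .\end{cases}$$
These integrals converge absolutely.

Let $H$ satisfy (2.1). For $\operatorname{Re}z\in(-1,-\frac12)\cup(\beta,\gamma)$, a change in the order of integration gives
$$T(H\star\eta)(z)=I(H,z)\,T\eta(z)-A(H,\eta;z), \tag{3.3}$$
where
$$A(H,\eta;z)=\int H^\circ(s)\int_0^se^{z(s-t)}\eta(t)\,dt\,ds .$$
Take $-1<\sigma_0<-\frac12$ and $\beta<\sigma_1<\gamma$. Since $|H^\circ(s)|\le C\min(e^s,e^{-\gamma s})$, we have for $\sigma_0\le\operatorname{Re}z\le\sigma_1$
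$$|A(H,\eta;z)|\le C\Big(\int_0^\infty|\eta|e^{-\sigma_1t}dt+\int_{-\infty}^0|\eta|e^{-\sigma_0t}dt\Big). \tag{3.4}$$
Thus $A$ is analytic throughout $-1<\operatorname{Re}z<\gamma$.

*c) The poles of $T\varphi$.* For every $K\in\mathcal K$, (3.3) gives $T\varphi=A(K,\varphi;\cdot)/I(K,\cdot)$. So the two parts of $T\varphi$ continue to a single meromorphic function in the plane. Its poles lie in $\bar S$. The order of a pole is at most the multiplicity of that point as a zero of any $I(K,\cdot)$.

Since $e^{t/2}u_1(e^t)$ is square integrable,
$$T\varphi(z)=O(|\operatorname{Re}z+\tfrac12|^{-1/2})\qquad\text{as }\operatorname{Re}z\uparrow-\tfrac12.$$
Hence there is no pole on the left edge of $S$. As $\operatorname{Re}z\downarrow\beta$, the bounds on $W$ show that $(\operatorname{Re}z-\beta)T\varphi(z)$ stays bounded, and tends to zero if $q<\infty$. Hence poles on the right edge occur only for $q=\infty$, and are then simple. All poles of $T\varphi$, counted with multiplicity, therefore belong to $Z$.

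*d) The poles of $T\psi_G$.* Fix one $K\in\mathcal K$. For $G\in\mathcal G$ we have $K\star\psi_G=G\star(K\star\varphi)=0$. By (3.2), $K\star\psi_G=0$ for all $G\in\mathcal X$. Hence
$$T\psi_G=A(K,\psi_G;\cdot)/I(K,\cdot), \tag{3.5}$$
and $T\psi_G$ also continues meromorphically to the plane. By (3.2) and (3.4), its Laurent coefficients at any point of $\bar S$ depend continuously on $G\in\mathcal X$.

For $G\in\mathcal G$, (3.3) with $H=G$ and $\eta=\varphi$ shows that $T\psi_G-I(G,\cdot)\,T\varphi$ is analytic near $\bar S$. So $T\psi_G$ has no pole outside $Z$. At a point $\rho\in Z$ of multiplicity $\nu$, its principal part is a fixed linear function of $\partial_z^jI(G,\rho)$, $0\le j<\nu$. By continuity and (2.5), both statements hold for every $G\in\mathcal X$.

Consequently, if $I(G,\cdot)$ vanishes on $Z$, then $\Psi=T\psi_G$ is entire.

*e) The function $\Psi$ is zero.* By (3.2), $\Psi$ is bounded on every half-plane $\operatorname{Re}z\ge\beta+\varepsilon$ or $\operatorname{Re}z\le-\frac12-\varepsilon$.

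In the strip $\sigma_0<\operatorname{Re}z<\sigma_1$, of width $\ell$ say, (3.5) writes $\Psi$ as a quotient of bounded analytic functions. Divide both by the Blaschke product of the denominator. Both remain bounded and analytic, and the new denominator has no zeros. Therefore $\log|\Psi|\le U$ for a positive harmonic function $U$ on this strip.

Mapping the strip onto a half-plane and using Harnack's inequality, we obtain
$$U(z)\le Ce^{\pi|\operatorname{Im}z|/\ell}$$
on any closed substrip. Choose such a substrip containing $\bar S$ in its interior. Its width is less than $\ell$, and $\Psi$ is bounded on its edges. By the Phragmén–Lindelöf theorem, $\Psi$ is bounded in it.

Thus $\Psi$ is a bounded entire function. It tends to zero along the positive axis, so it vanishes. Uniqueness of the Laplace transform gives $\psi_G=0$ on $(0,\infty)$. By continuity, $\Lambda(G)=\psi_G(0)=0$. ∎

### 3. The Best Constant

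Define
$$C(\mathcal K)=\inf_{G,\tau}\ \lim_{n\to\infty}n^rR_n\big(G,\tau n^{-1/(2\beta+1)}\big),$$
the infimum being over all jackknife kernels $G$ formed from $\mathcal K$ and all $\tau>0$.

**Theorem IIIA:** Let $m\ge1$ and $1<q\le\infty$, and let $\mathcal K$ be a nonempty family of symmetric densities satisfying (2.1). Then
$$C(\mathcal K)=C_0J_Z .$$
In particular, if $Z$ is empty, $C(\mathcal K)$ equals the best constant $C_0J^*$ over all kernels of order $m$ in $\mathcal G$.

**Proof:** The moment function of a jackknife kernel vanishes on $Z$. Theorem I therefore gives $C(\mathcal K)\ge C_0J_Z$.

Conversely, let $G\in\mathcal X$ have order $m$, with $I(G,\cdot)$ vanishing on $Z$. By Theorem II, it is a limit of finite combinations of the $K_c$. Their errors in (2.2) tend to zero by (2.5). The moment correction turns them into jackknife kernels that still converge to $G$. Since $J$ is continuous on $\mathcal X$, Theorem I gives $C(\mathcal K)\le C_0J(G)$. ∎

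When $q=2$ the extremal problem can be solved.

**Theorem IIIB:** Under the assumptions of Theorem IIIA, let $q=2$. Then
$$C(\mathcal K)=\frac{v^{1-1/(2m)}L^{1/m}}{2m\sin(\pi/2m)}\ \prod_{\rho\in Z}\left|\frac{\sin\big(\pi(\rho+1)/2m\big)}{\sin(\pi\rho/2m)}\right|^2 .$$
The factor before the product is $C_0J^*$. The product converges and each of its factors exceeds one. Thus $C(\mathcal K)=C_0J^*$ if and only if $Z$ is empty.

**Proof:** Here $\beta=m-\frac12$, and $S$ has width $m$. Let $P(z)=z(z-1)\cdots(z-m+1)$. For $G\in\mathcal G$ and $\operatorname{Re}z=\beta$, the beta integral gives
$$\int_0^\infty\kappa_G(u)u^{z-m}du=\frac{I(G,z)}{2P(z)} .$$
By Plancherel's theorem for the Mellin transform,
$$\|G\|_2^2=\frac1{4\pi}\int|I(G,-\tfrac12+it)|^2dt,\qquad \|\kappa_G\|_2^2=\frac1{4\pi}\int\Big|\frac{I(G,\beta+it)}{P(\beta+it)}\Big|^2dt. \tag{3.6}$$

Let $\mathcal H$ be the space of analytic functions on $S$ that are real on the real axis and have uniformly bounded $L^2$ norms on vertical lines. By the Paley–Wiener theorem, these are the transforms $\int g(s)e^{zs}ds$ of real $g$ with $g(s)(e^{-s/2}+e^{\beta s})\in L^2$. The $L^2$ norms on the two edges make $\mathcal H$ a Hilbert space.

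Put
$$\Omega(z)=\Gamma\Big(\frac{m-z}2\Big)\Big/\Gamma\Big(\frac{m+1+z}2\Big).$$
In $-1\le\operatorname{Re}z\le m-\frac14$ this function is analytic and has no zeros. By Stirling's formula, its modulus there is comparable to $(1+|\operatorname{Im}z|)^{-\operatorname{Re}z-1/2}$. Plancherel's theorem on each vertical line shows that $\Omega I(G,\cdot)\in\mathcal H$ for $G\in\mathcal G$. By (3.6), its norm is comparable to $\|G\|$.

This map has dense range. To see this, let $\Phi$ be the transform of a real $g\in C_c^\infty$. Then $\Phi/\Omega$ is analytic and rapidly decreasing in $-1\le\operatorname{Re}z\le m-\frac14$. Mellin inversion along the two edges of that strip shows that $\Phi/\Omega=I(G,\cdot)$ for some $G$ satisfying (2.1) with $\gamma=m-\frac14$.

So $G\mapsto\Omega I(G,\cdot)$ is an isomorphism of $\mathcal X$ onto $\mathcal H$. Formula (3.6) holds on $\mathcal X$ with boundary values.

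Each $I(K,\cdot)$ is bounded on $S$ and is not identically zero. Hence $Z$ is the zero set of a convergent Blaschke product $B$ for $S$. Normalize it by $B(0)>0$, which makes it real on the real axis. By F. Riesz's factorization theorem, multiplication by $B$ maps $\mathcal H$ onto the subspace of functions vanishing on $Z$, and it preserves boundary moduli almost everywhere. Also, $B$ has no real zeros. Therefore
$$I(G,z)=\frac{B(z)}{B(0)}\,I(H,z)$$
defines a one-to-one correspondence between all $H\in\mathcal X$ of order $m$ and those $G\in\mathcal X$ of order $m$ whose moment function vanishes on $Z$. By (3.6), $J(G)=J(H)/B(0)^2$. Hence
$$J_Z=J^*/B(0)^2 .$$

The function $\omega(z)=e^{i\pi(z+1/2)/m}$ maps $S$ conformally onto the upper half-plane. Thus
$$B(0)=\prod_{\rho\in Z}\left|\frac{\omega(0)-\omega(\rho)}{\omega(0)-\overline{\omega(\rho)}}\right|=\prod_{\rho\in Z}\left|\frac{\sin(\pi\rho/2m)}{\sin(\pi(\rho+1)/2m)}\right| ,$$
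and every factor is less than one.

It remains to evaluate $J^*$, which is classical (compare Taikov [1968]). For $G\in\mathcal G$ of order $m$,
$$\|G\|_2^2+\|\kappa_G\|_2^2=\frac1{2\pi}\int\Big(\hat G^2+\frac{(1-\hat G)^2}{t^{2m}}\Big)dt\ \ge\ \frac1{2\pi}\int\frac{dt}{1+t^{2m}}=\frac1{2m\sin(\pi/2m)} .$$
Equality holds for $\hat G=1/(1+t^{2m})$, which defines a bounded, exponentially decreasing kernel of order $m$. The minimum of the left side over the dilates of a given $G$ is $r^{-r}(1-r)^{r-1}J(G)$. Since $r=1-1/(2m)$, the stated value of $C_0J^*$ follows. ∎

### 4. Weights and Ratios Depending on n

A diagonal choice in Theorem IIIA gives a sequence of jackknives, with bandwidths tending to zero, that attains $C_0J_Z$. For kernels supported in a fixed interval, no such sequence does better, however many terms it uses and however large its weights are.

**Theorem IVA:** Suppose every $K\in\mathcal K$ vanishes outside $[-1,1]$. Let $G_n=\sum_iw_{in}(K_{in})_{h_{in}}$ be jackknife kernels of order $m$ with $\delta_n=\max_ih_{in}\to0$. Then
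$$\liminf_{n\to\infty} n^rR_n(G_n,1)\ge C_0J_Z .$$

**Proof:** Choose $u_n$ supported in $[-\delta_n,\delta_n]$ with $\|u_n\|_q\le L$ and $\int\kappa_{G_n}u_n=L\|\kappa_{G_n}\|_{q'}$. On $[a,b]$ let $f(y+x)$ be $v$ plus the $m$-fold integral of $u_n$ from $0$ to $x$. Since $\|u_n\|_1\to0$, we have $f=v+o(1)$ uniformly on $[a,b]$. So $f$ extends to a member of $\mathcal F$ for large $n$.

By (2.3), the bias at $f$ is $L\|\kappa_{G_n}\|_{q'}$. By the Cauchy–Schwarz inequality,
$$[EG_n(X_1-y)]^2\le P(|X_1-y|\le\delta_n)\,EG_n^2(X_1-y).$$
Hence the variance is $(1+o(1))\,v\|G_n\|_2^2/n$. The weighted arithmetic–geometric mean inequality now gives
$$R_n(G_n,1)\ge(1-o(1))\,C_0J(G_n)\,n^{-r},$$
and $J(G_n)\ge J_Z$. ∎

If large bandwidths are admitted, both the loss and the tail condition disappear for continuous kernels. The next theorem covers the Cauchy kernel, and also the Fejér kernel, which Sommers set aside because it has no second moment.

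**Theorem IVB:** Let $K$ be any continuous symmetric density tending to zero at infinity. There are finite sums $G_n=\sum_iw_{in}K_{h_{in}}$, with $\sum_iw_{in}=1$, such that
$$n^rR_n(G_n,1)\to C_0J^* .$$
If $K$ satisfies (2.1), they may be chosen of order $m$. No bound is asserted on the weights, the bandwidths or the number of terms.

**Proof:** Let $\mathcal E$ be the space of even continuous functions tending to zero at infinity, with the norm
$$\|H\|_*=\sup_{x>0}\min(x,1)^{1/4}|H(x)|.$$
A continuous functional on $\mathcal E$ is given by a measure $\mu$ on $(0,\infty)$ with $\int x^{-1/4}d|\mu|<\infty$. If it annihilates all $K_c$, Fubini's theorem gives, for $\operatorname{Re}s=\frac14$,
$$0=\int_0^\infty c^{-s-1}\int K(x/c)\,d\mu(x)\,dc=\tfrac12I(K,s-1)\int x^{-s}d\mu(x).$$
The function $I(K,\cdot)$ is analytic in $-1<\operatorname{Re}z<0$ and has isolated zeros. So the last integral vanishes on the whole line, and $\mu=0$ by uniqueness of the Fourier transform. Hence the $K_c$ span a dense subspace of $\mathcal E$.

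Since $\mathcal F$ is uniformly bounded on $[a,b]$,
$$Ef_n(y,H,1)^2\le EH^2(X_1-y)\le C\|H\|_*^2\qquad(f\in\mathcal F).$$
Thus $R_n(\cdot,1)^{1/2}$ is Lipschitz for $\|\cdot\|_*$, uniformly in $n$.

The triangular kernel has moment function $2/[(z+1)(z+2)]$, which has no zeros. Theorem IIIA and a diagonal choice therefore provide $H_n\in\mathcal E$ with $n^rR_n(H_n,1)\to C_0J^*$. Approximate $H_n$ to within $1/n$ by a finite combination of the $K_c$.

To make the weights sum to one, add a multiple of $K_D$. Its norm tends to zero as $D\to\infty$, so it can be made less than $1/n$. If (2.1) holds, use instead the moment correction with all its ratios multiplied by $D$. The correcting weights stay bounded as $D\to\infty$, so this too can be given norm less than $1/n$. Since $1/n=o(n^{-r/2})$, the theorem follows. ∎

## CHAPTER IV

## EXAMPLES AND COMPARISONS

### 1. Kernels with No Loss

Up to factors without zeros, the moment functions of the usual kernels are as follows.

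| Kernel | $I(K,z)$ |
|---|---|
| Normal | $\Gamma(\frac{z+1}2)$ |
| Double exponential | $\Gamma(z+1)$ |
| Proportional to $(1-\lvert x\rvert^\alpha)^\lambda$ on $[-1,1]$, $\alpha>0$, $\lambda\ge0$ | $\Gamma(\frac{z+1}\alpha)/\Gamma(\frac{z+1}\alpha+\lambda+1)$ |
| Student, $\nu>\beta$ degrees of freedom | $\Gamma(\frac{z+1}2)\Gamma(\frac{\nu-z}2)$ |

None vanishes on $\bar S$. The third row includes the uniform, triangular and Epanechnikov kernels. For each kernel in the table, $C(\{K\})=C_0J^*$.

Suitable weights can be computed. Take the ratios $2^{i/2^N}$, $|i|\le4^N$, and minimize the convex function $v\|G\|_2^2+L^2\|\kappa_G\|_{q'}^2$ subject to (2.2). Dilation is continuous on $\mathcal X$, so these minima decrease to $C(\{K\})$ as $N\to\infty$. For $q=2$ each step is a linear system.

### 2. Kernels with a Loss

Let $K$ be the equal mixture of two centered normal densities with scale ratio $c>1$. Its moment function has the factor $1+c^z$, so $Z=\{i\pi k/\log c:k\text{ odd}\}$. For $m=1$ and $q=2$, Theorem IIIB gives
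$$\frac{J_Z}{J^*}=\prod_{k=1,3,5,\dots}\coth^4\frac{k\pi^2}{2\log c}.$$

For every $m$ and $q$, the loss is unbounded as $c\to\infty$. To see this, dilate a jackknife kernel $G$ so that $\|G\|_2=\|\kappa_G\|_{q'}$, and take $\rho=i\pi/\log c$. For large $c$, (2.5) and Cauchy's estimate give
$$1=|I(G,0)-I(G,\rho)|\le C|\rho|\,J(G)^{1/2}.$$

For the logistic kernel $K(x)=e^{-x}/(1+e^{-x})^2$, termwise integration and analytic continuation give
$$I(K,z)=2\Gamma(z+1)(1-2^{1-z})\zeta(z).$$
Let $q=2$. For $m\ge2$ there is a loss, because $1+2\pi i/\log2\in Z$. For $m=1$, the set $Z$ consists of the zeros of $\zeta$ with $0<\operatorname{Re}z<\frac12$. In that case $C(\{K\})=C_0J^*$ if and only if the Riemann hypothesis holds. This is a statistical relative of the criteria of Nyman [1950] and Salem [1953].

### 3. The Gain over Earlier Constructions

We now compare the constant $J^*$, which normal jackknives approach, with those of two standard families.

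**Theorem V:** Let $q=\infty$ and $m=2p\to\infty$. Then:

1) $J^*\le(1+o(1))/\pi$.

2) Every normal jackknife kernel of order $m$ with $p$ bandwidths satisfies $J\ge(\sqrt e-o(1))/\pi$, uniformly in the ratios. So does the kernel of order $m$ of Wand and Schucany [1990].

3) For fixed $\lambda\ge0$, the kernel of order $m$ supported on $[-1,1]$ and equal there to $(1-x^2)^\lambda$ times a polynomial of degree less than $m$ satisfies $J\ge(e/2-o(1))/\pi$.

Part 2 covers Sommers's Theorem VII for the normal kernel. The cases $\lambda=0,1$ of part 3 are the minimum variance and optimal kernels of Gasser, Müller and Mammitzsch [1985].

**Proof:** 1) Let $\hat G$ be even and smooth, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-1-\varepsilon,1+\varepsilon]$. Then $G$ has every order, and $\|G\|_2^2\le(1+\varepsilon)/\pi$. Also
$$\|\kappa_G\|_1\le\|\hat\kappa_G\|_2+\|\hat\kappa_G'\|_2\le C_\varepsilon m .$$
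Let $m\to\infty$ and then $\varepsilon\to0$.

2) By dilation we may assume $\prod c_i=1$. We have $\hat G(t)=Q(t^2/2)$, where $Q(s)=\sum w_ie^{-c_i^2s}$. Condition (2.2) says that $Q(s)=1+O(s^p)$. It forces the $c_i$ to be distinct and determines the weights.

Let $E_1,\dots,E_p$ be independent standard exponential variables. The survival function of $\sum E_i/c_i^2$ is a combination of the same exponentials, and it equals $1-s^p/p!+O(s^{p+1})$. It is therefore $Q$. In particular,
$$\|\kappa_G\|_1\ge|\hat\kappa_G(0)|=\frac1{2^pp!}.$$

Next we use an inequality known from the study of weighted gamma sums (see Bock, Diaconis, Huffer and Perlman [1987]):
$$Q(s)\ge P(E_1+\dots+E_p>s).$$
To verify it, note that $\log E_i$ has a log-concave density and that the set $\{(\theta,x):\sum e^{\theta_i+x_i}\le s\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa [1973]). So $P(\sum e^{\theta_i}E_i\le s)$ is log-concave in $\theta$. Being symmetric, it is largest on $\sum\theta_i=0$ at $\theta=0$.

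The law of large numbers now gives
$$\|G\|_2^2=\frac1\pi\int_0^\infty Q(t^2/2)^2dt\ge(1-o(1))\frac{\sqrt{2p}}\pi .$$
Since $(2^pp!)^{2/(4p+1)}\sim\sqrt{2p/e}$, the bound follows. The Wand–Schucany kernel is the case $Q(s)=P(\sum E_i>s)$, to which the same estimates apply.

3) Let $P_j$ be the orthonormal Legendre polynomials. For $j<m$ we have $\int GP_j=P_j(0)$. By Bessel's inequality,
$$\|G\|_2^2\ge\sum_{j<m}P_j(0)^2\sim m/\pi .$$
Let $\Pi_j$ be the monic orthogonal polynomials for the weight $(1-x^2)^\lambda$. Then $0=\int G\,\Pi_m=\Pi_m(0)+I(G,m)$. Their recurrence gives $\Pi_{j+1}(0)=-a_j\Pi_{j-1}(0)$ with $a_j>0$ and $a_j\to\frac14$. Hence $|I(G,m)|^{1/m}\to\frac12$. Finally, (2.3) gives $\|\kappa_G\|_1\ge|I(G,m)|/m!$, and Stirling's formula completes the proof. ∎

## CHAPTER V

## CONCLUSION

For the symmetric kernels and the classes considered here, cancelling real moments gives the jackknife its rate, while the complex zeros of the moment function decide its best constant. The usual kernels have no such zeros. For them, bandwidths beyond those needed to cancel moments bring the jackknife arbitrarily close to the best kernel estimator.

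Two questions remain. When $Z$ is not empty, we have evaluated $J_Z/J^*$ in closed form only for $q=2$. We have also not bounded the number of bandwidths needed to come within a given distance of the best constant.

## LIST OF REFERENCES

[1] Beurling, A. (1955). "A closure problem related to the Riemann zeta-function." *Proceedings of the National Academy of Sciences*, 41, pp. 312–314.

[2] Bock, M.E., Diaconis, P., Huffer, F.W. and Perlman, M.D. (1987). "Inequalities for linear combinations of gamma random variables." *Canadian Journal of Statistics*, 15, pp. 387–395.

[3] Burnol, J.-F. (2001). "A note on Nyman's equivalent formulation of the Riemann hypothesis." *Contemporary Mathematics*, 287, pp. 23–26.

[4] Carleman, T. (1944). *L'intégrale de Fourier et questions qui s'y rattachent.* Almqvist and Wiksell, Uppsala.

[5] Donoho, D.L. and Liu, R.C. (1991). "Geometrizing rates of convergence, III." *Annals of Statistics*, 19, pp. 668–701.

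[6] Farrell, R.H. (1972). "On the best obtainable asymptotic rates of convergence in estimation of a density function at a point." *Annals of Mathematical Statistics*, 43, pp. 170–180.

[7] Gasser, T., Müller, H.-G. and Mammitzsch, V. (1985). "Kernels for nonparametric curve estimation." *Journal of the Royal Statistical Society, Series B*, 47, pp. 238–252.

[8] Jones, M.C. and Foster, P.J. (1993). "Generalized jackknifing and higher order kernels." *Journal of Nonparametric Statistics*, 3, pp. 81–94.

[9] Mynbaev, K. and Martins-Filho, C. (2010). "Bias reduction in kernel density estimation via Lipschitz condition." *Journal of Nonparametric Statistics*, 22, pp. 219–235.

[10] Mynbaev, K., Nadarajah, S., Withers, C. and Aipenova, A. (2014). "Improving bias in kernel density estimation." MPRA Paper No. 75846.

[11] Nyman, B. (1950). *On the One-Dimensional Translation Group and Semi-Group in Certain Function Spaces.* Thesis, Uppsala.

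[12] Parzen, E. (1962). "On estimation of a probability density function and mode." *Annals of Mathematical Statistics*, 33, pp. 1065–1076.

[13] Politis, D.N. and Romano, J.P. (1995). "Bias-corrected nonparametric spectral estimation." *Journal of Time Series Analysis*, 16, pp. 67–103.

[14] Prékopa, A. (1973). "On logarithmic concave measures and functions." *Acta Scientiarum Mathematicarum*, 34, pp. 335–343.

[15] Sacks, J. and Ylvisaker, D. (1981). "Asymptotically optimum kernels for density estimation at a point." *Annals of Statistics*, 9, pp. 334–346.

[16] Salem, R. (1953). "Sur une proposition équivalente à l'hypothèse de Riemann." *Comptes Rendus de l'Académie des Sciences*, 236, pp. 1127–1128.

[17] Schucany, W.R. and Sommers, J.P. (1977). "Improvement of kernel type density estimators." *Journal of the American Statistical Association*, 72, pp. 420–423.

[18] Sommers, J.P. (1972). *Improved Density Estimation.* Technical Report No. 114, Department of Statistics, Southern Methodist University.

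[19] Stone, C.J. (1980). "Optimal rates of convergence for nonparametric estimators." *Annals of Statistics*, 8, pp. 1348–1360.

[20] Taikov, L.V. (1968). "Kolmogorov-type inequalities and the best formulas for numerical differentiation." *Mathematical Notes*, 4, pp. 631–634.

[21] Wahba, G. (1975). "Optimal convergence properties of variable knot, kernel, and orthogonal series methods for density estimation." *Annals of Statistics*, 3, pp. 15–29.

[22] Wand, M.P. and Schucany, W.R. (1990). "Gaussian-based kernels." *Canadian Journal of Statistics*, 18, pp. 197–204.

[23] Wiener, N. (1932). "Tauberian theorems." *Annals of Mathematics*, 33, pp. 1–100.

[24] Zhao, L.H. (1997). "Minimax linear estimation in a white noise problem." *Annals of Statistics*, 25, pp. 745–755.
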